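# Discovery in a few rounds: minimax regret of batched sampling from unknown populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has a budget of $n$ draws from $K$ unknown distributions and wants to see as many distinct relevant items as possible. With one draw at a time and disjoint supports, regret $O(\sqrt{Kn\log n})$ is achievable. We study this problem when the draws must be ordered in a fixed number $T\ge2$ of batches, whose sizes may depend on the data. For arbitrary supports and all $K\ge 2T$, we prove that the minimax regret is $\Theta(n\,\ell_{T-1}(L)/L)$, where $L=\max\{1,(\log n)/K\}$ and $\ell_j$ is the $j$-th iterate of $1+\log x$. A bounded number of rounds therefore gives sub-linear regret if and only if $K=o(\log n)$. For disjoint supports the threshold moves to $K=o(\log^{T-1}n)$. In that case we obtain the exact rate when $K$ is bounded and when $K$ exceeds a power of $\log\log n$. The upper bounds are attained in polynomial time. The lower bounds combine moment matching with round elimination.

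## 1. Introduction

Many experiments aim to find things that have not been seen before. The experimenter can sample from several sources, does not know what each contains, and gains nothing from a repeated find. Early samples indicate which sources will remain productive, but they also consume the budget. Samples are often processed in large batches, so the allocation can be revised only a few times.

**Example 1 (Sequencing cohorts).** A study divides its sequencing budget among populations to discover genetic variants. Raghunathan et al. (2017) ask how to make this division after an initial sample.

**Example 2 (Cell atlases).** A laboratory samples cells from several tissues over a few experimental runs to identify cell types (Dumitrascu et al. 2018).

**Example 3 (Security analysis).** A power system operator draws scenarios from several generators to find dangerous contingencies (Bubeck et al. 2013). Running the simulations in parallel requires batches.

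We call the common problem *batched discovery*. It has three features:

- *Unknown diminishing returns.* The value of a source at the full budget depends on items that a small pilot has not seen.
- *Overlap.* Sampling one source can reduce the value of another.
- *Few rounds.* The budget $n$ is large, while the number of rounds $T$ is fixed.

### Contributions.

Our main result is the minimax regret for arbitrary supports, for every fixed $T\ge2$ and uniformly over $K\ge2T$ (Theorem 1). With a bounded number of sources, two rounds give regret $\Theta(n\log\log n/\log n)$ and three give $\Theta(n\log\log\log n/\log n)$. Each further round adds one logarithm to the numerator. Once $K$ is of order $\log n$, the regret is linear for every fixed $T$.

We then treat disjoint supports, the setting in which Bubeck et al. (2013) analyze the sequential problem. There, $T$ rounds give sub-linear regret exactly when $K=o(\log^{T-1}n)$ (Theorem 2). With $2T$ disjoint sources, every $T$-round policy has regret $\Omega(n/\log n)$, whereas sequential sampling achieves $O(\sqrt{n\log n})$.

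The main technical contribution is a pair of lower bounds. Moment matching can hide a feature of a distribution until that distribution has been sampled deeply. We arrange such features in a chain, so that the learner either uncovers one per round or pays for exploring blindly.

## 2. Literature Review

Bubeck et al. (2013) introduced optimal discovery with probabilistic experts. Under disjoint supports, their sequential Good-UCB policy has regret $O(\sqrt{Kn\log n})$. Chen et al. (2018) study disjoint uniform communities. Bayesian and Thompson sampling methods, including batched ones, appear in Battiston et al. (2018), Dumitrascu et al. (2018) and Camerlenghi et al. (2020).

Predicting the number of unseen species goes back to Good and Toulmin (1956) and Efron and Thisted (1976). A sample can be extrapolated by a logarithmic factor and no further (Orlitsky et al. 2016, Valiant and Valiant 2016); see Eriksson (2026) for recent developments. The closest work to ours is Raghunathan et al. (2017), who extend this estimator to several populations and evaluate two-stage allocation empirically. Our Proposition 1 is a variant of these estimators, and our upper bound for $T=2$ is essentially what one obtains by optimizing theirs. To our knowledge, the minimax regret was not known for any $T\ge2$.

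In ordinary stochastic bandits, $T$ batches give regret of order $\sqrt K\,n^{1/(2-2^{1-T})}$ up to logarithms (Perchet et al. 2016, Gao et al. 2019). Our results rule out any such polynomial saving for discovery. Iterated logarithms also arise in identifying the best coins with few rounds (Agarwal et al. 2017).

We use several established techniques. Our algorithms rely on elimination (Even-Dar et al. 2006) and successive halving (Karnin et al. 2013). Our indistinguishable priors use the moment-matching method of Valiant and Valiant (2011) and Wu and Yang (2019). Revealing one hidden layer per round is the principle behind lower bounds for pointer chasing (Nisan and Wigderson 1993) and adaptive submodular maximization (Balkanski and Singer 2018).

## 3. The batched discovery setting

Throughout, $T\ge2$ is fixed and $n$ exceeds a threshold depending only on $T$. Constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $T$. A quantity is *polylogarithmic* if it is at most $(\log n)^{O(1)}$. Logarithms are natural. For $x\ge1$, let $\ell(x)=1+\log x$, and let $\ell_j$ be its $j$-th iterate. For $t\in\mathbb R_+^K$, write $|t|=\sum_it_i$ and $t(G)=\sum_{i\in G}t_i$.

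### 3.1. The decision-making environment

An instance consists of distributions $P_1,\dots,P_K$ on a countable set, called *sources*, and a set $\mathcal A$ of *relevant* items. A draw reveals an item and whether it is relevant. Put $p_i(x)=P_i(x)\mathbf 1\{x\in\mathcal A\}$.

Each source has its own independent i.i.d. sequence of draws. For $k\in\mathbb N^K$, let $D(k)$ count the distinct relevant items seen when the first $k_i$ draws of each source $i$ are revealed.

A *$T$-round policy* chooses cumulative allocations $k^1\le\dots\le k^T$ with $|k^T|\le n$. It knows $n$, $K$ and $T$. It chooses $k^j$ using internal randomness and the draws revealed by $k^{j-1}$, where $k^0=0$. Its reward is $D(k^T)$.

We approximate the reward by
$$F(t)=\sum_x\Big(1-e^{-\sum_it_ip_i(x)}\Big).$$
This function is concave, nondecreasing and 1-Lipschitz for the 1-norm. Let $F^*=\max_{|t|\le n}F(t)$.

**Lemma 1 (Deterministic approximation).** *For every instance, $\mathbb E\max_{|k|\le n}|D(k)-F(k)|\le2\sqrt{Kn\log n}$.*

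### 3.2. Statistical extrapolation

Sampling a fraction of order $a/\log n$ of an allocation determines its value up to about $ne^{-a}$.

**Proposition 1.** *Let $K\le n$ and $1\le a\le(\log n)/5$. For each $t$ with $|t|\le n$ there is a randomized statistic $\widehat F_a(t)$, with mean $\overline F_a(t)$, such that:*

1. *The function $\overline F_a-F$ vanishes at $0$ and is $e^{-a}$-Lipschitz for the 1-norm.*
2. *With probability at least $1-\exp(-n^{1/3})$, the statistic reads at most the first $10at_i/\log n+\sqrt n$ draws of each source $i$, and $|\widehat F_a(t)-\overline F_a(t)|\le n^{4/5}$.*

Both results are proved in EC.1. If a statistic needs draws that have not been made, our algorithms set it to zero.

## 4. The Core Model: Arbitrary Supports

### 4.1. Problem formulation and benchmarks

The *informed benchmark* $\max_{|k|\le n}\mathbb E D(k)$ knows the instance. The minimax regret is
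$$\mathrm{Reg}_T(n,K)=\inf_{T\text{-round policies}}\ \sup_{\text{instances}}\Big\{\max_{|k|\le n}\mathbb E D(k)-\mathbb E D(k^T)\Big\}.$$

The *clairvoyant benchmark* $\mathbb E\max_{|k|\le n}D(k)$ also knows the outcomes of all draws. Our upper bounds hold against it. Our rates therefore apply to every intermediate benchmark, including the best sequential policy that knows the instance.

### 4.2. A rate-optimal algorithm

Let $L=\max\{1,(\log n)/K\}$. For $j=1,\dots,T-1$, define
$$a_j=\ell_{T-j}(L),\qquad \alpha_j=\frac{10a_j}{L},\qquad \epsilon_j=ne^{-a_j}+n^{4/5},$$
and let $\alpha_T=1-\sum_{j<T}\alpha_j$. We run the algorithm when $10T\ell(L)\le L$, which ensures $\alpha_T\ge0$ and $K<\log n$.

> **Algorithm 1.**
>
> **Initialization.** Let $n'=n-K(\lceil\sqrt n\rceil+T)$. Let $\mathcal S_0$ contain all $t\ge0$ with $|t|=n'$ whose coordinates are multiples of $n'/\lceil\log n\rceil$.
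>
> For $j=1,\dots,T-1$:
>
> 1. **Design.** For each source $i$, choose $v^{j,i}\in\mathcal S_{j-1}$ with the largest $i$-th coordinate. Set $v^j=K^{-1}\sum_iv^{j,i}$.
> 2. **Sample.** Make $\lceil\alpha_jv^j_i\rceil$ new draws from each source $i$. In round 1, add $\lceil\sqrt n\rceil$ draws per source.
> 3. **Eliminate.** Let $\mathcal S_j$ contain those $t\in\mathcal S_{j-1}$ for which $\widehat F_{a_j}(t)$ is within $2\epsilon_j$ of its maximum over $\mathcal S_{j-1}$.
>
> **Last round.** Choose any $v^T\in\mathcal S_{T-1}$ and make $\lceil\alpha_Tv^T_i\rceil$ new draws from each source $i$.

The algorithm uses at most $n$ draws. Since $|\mathcal S_0|\le2^{\lceil\log n\rceil+K-1}\le n^2$, it runs in polynomial time.

**Theorem 1.** *For all $K\ge2T$,*
$$\mathrm{Reg}_T(n,K)=\Theta\!\left(n\,\frac{\ell_{T-1}(L)}{L}\right),\qquad L=\max\Big\{1,\frac{\log n}{K}\Big\}.$$

*Sketch of the proof.* The full proof is in EC.2. Every batch of Algorithm 1 is a scaled average of surviving allocations. By concavity, batch $j\ge2$ costs about $n\alpha_je^{-a_{j-1}}=O(n/L)$. The first batch costs at most $\alpha_1n$.

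**Lemma 2 (Upper bound).** *If $10T\ell(L)\le L$, Algorithm 1 has regret at most $(10\ell_{T-1}(L)+15T)\,n/L$.*

If the condition fails, then $L=O(1)$ and the trivial bound $n$ suffices.

For the lower bound, we split the sources into $T$ groups and hide one special source $i_j$ in group $j$. The best allocation uses exactly these sources. The advantage of $i_{j+1}$ is that it tends to produce items that $i_j$ misses. This correlation has strength $e^{-O(A_j)}$, for a parameter $A_j$, and is undetectable until $i_j$ has been sampled on the order of $nA_j/\log n$ times.

A learner that follows the chain identifies $i_1,\dots,i_{T-1}$ in its first $T-1$ rounds and misses $i_T$. To move faster, it must sample a whole group deeply before knowing its special source. Balancing these losses gives the rate.

**Lemma 3 (Lower bound).** *If $2T\le K\le\log n$, every $T$-round policy has regret $\Omega(n\,\ell_{T-1}(L)/L)$ on some instance.*

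Adding sources that produce only an irrelevant item shows that the minimax regret is nondecreasing in $K$. The case $K>\log n$ thus follows from $K=\lfloor\log n\rfloor$. ∎

## 5. Implications

Table 1 lists some consequences of Theorem 1 and of Theorem 2 below.

**Table 1.** Order of the minimax regret divided by $n$.

| $K$ | $T=2$, either model | $T=3$, arbitrary supports | $T=3$, disjoint supports |
|---|---|---|---|
| constant, at least 6 | $\frac{\log\log n}{\log n}$ | $\frac{\log\log\log n}{\log n}$ | $\frac{\log\log\log n}{\log n}$ |
| $\log^{1/2}n$ | $\frac{\log\log n}{\log^{1/2}n}$ | $\frac{\log\log\log n}{\log^{1/2}n}$ | $\frac{\log\log n}{\log^{3/4}n}$ |
| $\log n$ | $1$ | $1$ | $\frac{\log\log n}{\log^{1/2}n}$ |
| $\log^2n$ | $1$ | $1$ | $1$ |

**The value of a second pilot.** One pilot followed by commitment already has sub-linear regret when $K=o(\log n)$. In this regime, a second pilot improves the regret by the unbounded factor $\ell(L)/\ell_2(L)$.

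**The number of sources.** The error bound of Raghunathan et al. (2017) for a given allocation does not depend on the number of populations. Choosing an allocation in a bounded number of rounds does depend on it, almost linearly, whichever estimator is used.

**Adaptive batch sizes.** Up to rounding, Algorithm 1 fixes its batch sizes in advance. The lower bound allows data-dependent sizes, so they improve the minimax regret by at most a constant factor.

## 6. Separable Environment: Disjoint Supports

### 6.1. Problem formulation

Suppose now that no relevant item belongs to two supports. Then $F(t)=\sum_iF_i(t_i)$, with each $F_i$ concave. Let $\mathrm{Reg}^{\rm d}_T(n,K)$ be the minimax regret over such instances, and put
$$L_{\rm d}=\max\Big\{1,\frac{\log n}{K^{1/(T-1)}}\Big\}.$$

### 6.2. An algorithm and its regret

Separability allows the learner to discard sources permanently. Set
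$$\rho=\lceil K^{1/(T-1)}\rceil,\qquad Q=\rho^{T-1}\lceil\log n\rceil,\qquad b=n/Q,\qquad a=\ell(L_{\rm d}).$$
Divide each source into $Q$ blocks of length $b$. Block $q$ of source $i$ has value $v_{i,q}=F_i(qb)-F_i((q-1)b)$. With $e_i$ the $i$-th unit vector, we estimate this value by
$$\widehat v_{i,q}=\min_{1\le r\le q}\big\{\widehat F_a(rb\,e_i)-\widehat F_a((r-1)b\,e_i)\big\}.$$

> **Algorithm 2.**
>
> **Initialization.** All sources are active.
>
> For $j=1,\dots,T-1$, with $Q_j=Q/\rho^{T-1-j}$:
>
> 1. **Sample.** Bring each active source to $\lceil10aQ_jb/\log n+\sqrt n\rceil$ draws, and estimate its first $Q_j$ blocks.
> 2. **Eliminate.** Keep the $\rho^{T-1-j}$ active sources with the largest $\widehat v_{i,Q_j}$, or all of them if there are fewer.
>
> **Last round.** Select the $Q$ estimated blocks with the largest estimates, breaking ties in favor of earlier blocks. They define an allocation $\widehat t$. Use the remaining budget to bring the counts up to $\lfloor\widehat t\rfloor$ as far as possible.

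**Theorem 2.** *For all $K\ge2T$,*
$$n\,\frac{\ell_{T-1}(L_{\rm d})}{L_{\rm d}}\ \lesssim\ \mathrm{Reg}^{\rm d}_T(n,K)\ \lesssim\ n\,\frac{\ell(L_{\rm d})}{L_{\rm d}}.$$
*The left side is the exact order when $K=O(1)$. The right side is the exact order when $K\ge(\log\log n)^{(T-1)(T-2)}$. In particular, the regret is $o(n)$ if and only if $K=o(\log^{T-1}n)$.*

The proof is in EC.3. Its lower bound cannot use correlations between sources, so it orders groups of sources by productivity. Each group contains a candidate that may or may not stay productive, hidden among sources that run out at geometrically spaced depths. Exploring a lower group is costly as long as a higher candidate is unresolved.

## 7. Conclusion

With a fixed number of rounds, discovery has at best a logarithmic saving over linear regret. Under arbitrary supports, additional rounds reduce an iterated logarithm but do not increase the number of sources that can be handled. Under disjoint supports, each round increases that number by a factor of $\log n$.

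Three cases remain open. Our lower bounds require $K\ge2T$. Their constants deteriorate with $T$, so they do not give the rate when $T$ grows with $n$. Finally, for disjoint supports and unbounded $K$ below $(\log\log n)^{(T-1)(T-2)}$, our bounds differ by a factor of at most $O(\log\log n)$.

---

# Electronic Companion

## EC.1. Appendix to Section 3

### EC.1.1. Proof of Lemma 1

Changing one draw changes $D(k)$ by at most one. By the bounded differences inequality, $D(k)$ is sub-Gaussian with variance proxy $n/4$. There are at most $(n+1)^K$ allocations, so
$$\mathbb E\max_k|D(k)-\mathbb ED(k)|\le\sqrt{(n/2)\log(2(n+1)^K)}\le\sqrt{Kn\log n}.$$
For independent $Z_i\sim\mathrm{Poi}(k_i)$, we have $F(k)=\mathbb ED(Z)$. Hence $|F(k)-\mathbb ED(k)|\le\sum_i\mathbb E|Z_i-k_i|\le\sqrt{Kn}$. ∎

### EC.1.2. Proof of Proposition 1

The Laguerre polynomials $\mathcal L_j(y)=\sum_r\binom jr(-y)^r/r!$ satisfy, for $y\ge0$ and $|z|<1$,
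$$\sum_{j\ge0}\mathcal L_j(y)z^j=\frac{e^{-yz/(1-z)}}{1-z},\qquad e^{-y/2}|\mathcal L_j(y)|\le1$$
(Szegő 1975, (5.1.9) and (7.21.3)). Set $\theta=(\log n)/(5a)\ge1$, $z=(\theta-1)/(\theta+1)$ and $J=\lceil(\log n)/10\rceil$. Define
$$h(r)=(1-z)\sum_{j<J}z^j\binom jr(-2)^r,\qquad H(N)=\theta\sum_{r<N}h(r).$$
Then $H(0)=0$ and $|H|\le\theta3^J$.

For $N\sim\mathrm{Poi}(\lambda)$, we have $\mathbb Eh(N)=(1-z)\sum_{j<J}z^je^{-\lambda}\mathcal L_j(2\lambda)$. The full series equals $e^{-\theta\lambda}$, so
$$|\mathbb Eh(N)-e^{-\theta\lambda}|\le z^J\le e^{-2J/\theta}\le e^{-a}.$$
Moreover, $\frac{d}{d\lambda}\mathbb EH(N)=\theta\,\mathbb Eh(N)$. The function $\lambda\mapsto\mathbb EH(N)-(1-e^{-\theta\lambda})$ is therefore $\theta e^{-a}$-Lipschitz and vanishes at $0$.

Take the first $Z_i\sim\mathrm{Poi}(t_i/\theta)$ draws of each source, with independent $Z_i$. The pooled counts $N_x$ of relevant items are independent Poisson variables with means $\lambda_x=\sum_it_ip_i(x)/\theta$. Put $\widehat F_a(t)=\sum_xH(N_x)$. Summing the Lipschitz bound over $x$ proves the first claim.

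The summands are independent and bounded by $3n^{0.11}\log n$. Their total variance is at most $\theta^29^J\sum_x\lambda_x\le9n^{1.22}\log n$. By Bernstein's inequality, a deviation of $n^{4/5}$ has probability at most $\frac12\exp(-n^{1/3})$. Finally, $\mathbb Ee^{Z_i}\le e^{2t_i/\theta}$ gives $\mathbb P(Z_i>2t_i/\theta+\sqrt n)\le e^{-\sqrt n}$. A union bound proves the second claim. ∎

## EC.2. Proofs from Section 4

### EC.2.1. Proof of Lemma 2

Apply Proposition 1 to every $t\in\mathcal S_0$ and every $a_j$. This is a deterministic family of at most $Tn^2$ statistics, so all its conclusions hold with probability $1-o(1/n)$. We work on this event.

For $t\in\mathcal S_{j-1}$, we have $\alpha_jv^j_i\ge\alpha_jt_i/K=10a_jt_i/\log n$. Thus $\widehat F_{a_j}(t)$ is available after round $j$ and has error at most $\epsilon_j$.

Let $t^\circ$ maximize $F$ on $\mathcal S_0$. Scaling and rounding a maximizer of $F$ gives
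$$F(t^\circ)\ge F^*-(n-n')-Kn/\log n\ge F^*-2n/L.$$
The allocation $t^\circ$ is never eliminated, and every $t\in\mathcal S_j$ with $j\ge1$ satisfies $F(t)\ge F(t^\circ)-4\epsilon_j$.

Since $k^T\ge\sum_j\alpha_jv^j$, monotonicity and concavity give
$$F(t^\circ)-F(k^T)\le\alpha_1n+4\sum_{j=2}^T\alpha_j\epsilon_{j-1}.$$
For $2\le j<T$, we have $\alpha_je^{-a_{j-1}}=10/(eL)$. Also $\alpha_Te^{-a_{T-1}}\le1/(eL)$. Hence
$$F^*-F(k^T)\le\Big(2+10a_1+\frac{40(T-1)}e\Big)\frac nL+4n^{4/5}.$$
By Lemma 1, the regret against the clairvoyant benchmark exceeds $\mathbb E[F^*-F(k^T)]$ by $O(\sqrt n\log n)$ at most. Since $L\le\log n$, the result follows. ∎

### EC.2.2. Tools for the lower bounds

Let $M=\lceil3\log n\rceil$. We write $\|\omega\|$ for the total mass of $|\omega|$. A signed measure is *balanced* if it integrates every polynomial of degree at most $M$ to zero.

A *regular prior* with unit $m\in[n/T,n]$ generates an instance as follows.

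- There are at most $n^{1.15}$ relevant items, with independent intensity vectors $\lambda(x)\in[0,\Lambda]^K$. Both $K$ and $\Lambda$ are polylogarithmic.
- There is one irrelevant item $\bot$. Its intensities are deterministic, positive, and such that $S_i=\lambda_i(\bot)+\sum_x\lambda_i(x)$ has mean $m$.
- The sources are $P_i=\lambda_i/S_i$.

Note that $\operatorname{Var}S_i\le\Lambda m$. We measure allocations in the unit $m$, writing $t^j=k^j/m$. Define
$$f(t)=\frac1m\sum_x\mathbb E\big[1-e^{-\langle t,\lambda(x)\rangle}\big],\qquad \mathrm{gap}(t)=\max_{|s|\le n/m}f(s)-f(t).$$

**Lemma EC.1.** *Under a regular prior, the average regret of any policy is at least $m\,\mathbb E\,\mathrm{gap}(t^T)-O(n^{2/3})$.*

*Proof.* Let $\widetilde F(k)=\sum_x(1-e^{-\langle k,\lambda(x)\rangle/m})$. Then
$$|F(k)-\widetilde F(k)|\le\sum_ik_i|S_i-m|/m\le T\sum_i|S_i-m|.$$
The right side has mean at most $TK\sqrt{\Lambda m}$. Hoeffding's inequality over at most $(n+1)^K$ allocations gives
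$$\mathbb E\max_k|\widetilde F(k)-mf(k/m)|\le\sqrt{n^{1.15}K\log n}.$$
With Lemma 1, this yields $\mathbb E\max_k|D(k)-mf(k/m)|=O(n^{2/3})$. Now compare the policy with $\lfloor ms\rfloor$, where $s$ maximizes $f$. Since $f$ is 1-Lipschitz, rounding costs at most $K$. ∎

**Lemma EC.2 (Coupling).** *Consider two regular priors with the same items and unit. Mark some sources $i$ with depths $\tau_i$, where $1/\tau_i$ is polylogarithmic. Suppose that each item whose law differs has a marked source $i$ such that:*

- *the coordinates other than $\lambda_i(x)$ have the same joint law under both priors;*
- *given those coordinates, the two laws of $\lambda_i(x)$ differ by a balanced measure supported on $[0,M/(4e\tau_i)]$.*

*Then the two runs of any policy can be coupled so that the following holds outside an event of probability $o(1)$. If $t^{j-1}_i\le\tau_i/2$ for all marked $i$ in the first run, then both runs choose the same $t^j$.*

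*Proof.* For each source $i$ and item $x$, including $\bot$, run a Poisson process of rate $\lambda_i(x)$. Given the intensities, listing the arrivals of source $i$ in time order produces i.i.d. draws from $P_i$. The mean intensities agree under the two priors, so the intensities of $\bot$ agree.

Fix an item whose law differs, with marked source $i$. Condition on its other coordinates and their processes, and let $\omega$ be the difference of the two laws of $\lambda_i(x)$. Expanding the exponential and using balance gives
$$\sum_{r\ge0}\Big|\int e^{-\tau_i\lambda}\frac{(\tau_i\lambda)^r}{r!}\,d\omega\Big|\le\|\omega\|\sum_{r+s>M}\frac{(M/4e)^{r+s}}{r!\,s!}=\|\omega\|\sum_{q>M}\frac{(M/2e)^q}{q!}\le2^{1-M}.$$
Given their number, the arrival times on $[0,\tau_i]$ are uniform under both priors. Since $n^{1.15}2^{-M}=o(1)$, we can couple all processes, with probability $1-o(1)$, up to time $\tau_i$ for marked sources and forever for the others.

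The number of arrivals of a marked source by time $\tau_i$ has mean $m\tau_i$ and variance at most $m\tau_i+\tau_i^2\Lambda m$. By Chebyshev's inequality, it is at least $m\tau_i/2$ for all marked sources with probability $1-o(1)$. Give both runs the same internal randomness. By induction on the rounds, they see the same data through round $j-1$. ∎

**Lemma EC.3 (Interpolation).** *For $1\le A\le M$, there are distinct nodes $\mu_0,\dots,\mu_M\in[4A,20M^2/A]$ whose Lagrange basis polynomials $\phi_r$ satisfy*
$$\sum_r|\phi_r(0)|\le e^A,\qquad |\phi_r(y)|\le|\phi_r(0)|\quad\text{for }0\le y\le4A.$$

*Proof.* Map the points $\cos(r\pi/M)$ affinely onto $[4A,4A+16M^2/A]$. The signs of $\phi_r(0)$ alternate, as do the values $\pm1$ of the Chebyshev polynomial $\mathcal T_M$ at these points. Interpolating it gives
$$\sum_r|\phi_r(0)|=\mathcal T_M\Big(1+\frac{A^2}{2M^2}\Big)\le\mathcal T_M(\cosh(A/M))=\cosh A.$$
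The second claim holds because all roots of $\phi_r$ are at least $4A$. ∎

**Lemma EC.4.** *For $1\le A\le M$, there are a probability measure $\pi$ and a balanced measure $\omega$ on $[0,21M^2/A]$ such that*
$$|\omega|\le\pi,\qquad\int\lambda\,d\pi\le1,\qquad\int e^{-\lambda}d\omega=e^{-A}/40.$$

*Proof.* The measure $\nu=\delta_1-\sum_r\phi_r(0)\delta_{1+\mu_r}$ is balanced, and $\|\nu\|\le2e^A$. Define $\omega_0$ by
$$\int\psi\,d\omega_0=\int\frac{\psi(0)-\psi(\lambda)}\lambda\,d\nu(\lambda).$$
Then $\omega_0$ is balanced, $\|\omega_0\|\le4e^A$ and $\int\lambda\,d|\omega_0|\le2e^A$. Moreover,
$$\int e^{-\lambda}d\omega_0=\int_0^1e^{-s}\chi(s)\,ds,\qquad\chi(s)=1-\sum_r\phi_r(0)e^{-s\mu_r}.$$

The Lagrange remainder formula gives $\chi(s)=s^{M+1}e^{-s\zeta}\prod_r\mu_r/(M+1)!$ for some $\zeta$, so $\chi\ge0$. For $s\ge1/2$, we also have $\chi(s)\ge1-e^{A-2A}\ge1/2$. The integral is thus at least $(e^{-1/2}-e^{-1})/2\ge1/10$.

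Choose $c\le1/(4e^A)$ so that $\omega=c\,\omega_0$ has the required integral, and set $\pi=|\omega|+(1-\|\omega\|)\delta_0$. ∎

**Lemma EC.5 (Choice of depths).** *Let $A_T=x\ge1$ and $A_{j-1}=1+(\log A_j)/(4T^2)$ for $2\le j\le T$. If $W_j\gtrsim\exp(-2T\sum_{1\le l<j}A_l)$, then $W_jA_j\gtrsim\ell_{T-1}(x)$ for $1\le j\le T$.*

*Proof.* The sequence $A_j$ is nondecreasing. For $j\ge2$, we have $2T\sum_{l<j}A_l\le2T^2+\frac12\log A_j$. Hence $W_jA_j\gtrsim\sqrt{A_j}\ge A_{j-1}\ge A_1$. Also $W_1A_1\gtrsim A_1$.

Next, $A_{j-1}\ge\ell(A_j)/(4T^2)$, and $\ell(Cy)\le(1+\log C)\ell(y)$ for $C,y\ge1$. Downward induction gives $A_j\gtrsim\ell_{T-j}(x)$. ∎

### EC.2.3. Proof of Lemma 3

**Construction.** Let $m=n/T$. Take disjoint groups $G_1,\dots,G_T$ of $g=\lfloor K/T\rfloor\ge2$ sources each. Any remaining source produces only $\bot$. Choose $i_j\in G_j$ uniformly and independently.

Take $A_j$ from Lemma EC.5 with $x=L$. For $j<T$, let $(\pi_j,\omega_j)$ come from Lemma EC.4 with $A=A_j$. Set
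$$\Delta_0=1,\qquad\Delta_j=e^{-A_j}/40,\qquad W_0=1/32,\qquad W_{j+1}=W_j\Delta_j^2/32.$$

The relevant items are listed below, and all unspecified intensities are zero. We ignore the rounding of item counts, which changes $mf$ by at most $2T$.

- *Pool $j$, for $1\le j\le T$.* There are $b_jm$ items, with intensity 1 for every source in $G_j$. We choose $b_j$ below.
- *Link 0.* There are $W_0m$ items, with intensity 1 for $i_1$.
- *Link $j$, for $1\le j<T$.* There are $W_jm$ items. Each draws independent uniform signs $\xi_i$ for $i\in G_{j+1}$ and has $\lambda_i=\Delta_j(1+\xi_i)/4$ for those sources. Given the signs, its intensities on $G_j$ are independent. They have law $\pi_j$, except that $\lambda_{i_j}$ has law $\pi_j+\xi_{i_{j+1}}\omega_j$.

**Step 1: The cost of ordinary sources.** Fix $i_1,\dots,i_T$, and let $t^*$ be the indicator vector of these sources. Note that $|t^*|=T=n/m$. We compare partial derivatives of $f$ at $t^*$.

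For an item of link $j\ge1$, let $Y=\exp(-\lambda_{i_j}-\lambda_{i_{j+1}})$ and $u=\int e^{-\lambda}d\pi_j\le1$. The link contributes $W_j\mathbb E[\lambda_iY]$ to $\partial_if(t^*)$. For an ordinary source $i\in G_{j+1}$, we have $\mathbb E[\xi_iY]=0$, whereas
$$\mathbb E[\xi_{i_{j+1}}Y]=\tfrac12\big[e^{-\Delta_j/2}(u+\Delta_j)-(u-\Delta_j)\big]\ge\Delta_j/4.$$
So link $j$ favors $i_{j+1}$ over the rest of its group by at least $W_j\Delta_j^2/16=2W_{j+1}$. Link 0 favors $i_1$ by $W_0/e\ge2W_1$. The contribution of link $j$ to any source in $G_j$ lies in $[0,W_j]$. Therefore
$$\partial_{i_j}f(t^*)-\partial_if(t^*)\ge W_j\qquad\text{for }i\in G_j\setminus\{i_j\}.$$

The links contribute at most $1/16$ to $\partial_{i_j}f(t^*)$, and pool $j$ contributes $b_j/e$. Choose $b_j\in[3e/16,e/4]$ so that $\partial_{i_j}f(t^*)=1/4$. This choice does not depend on the hidden sources. Each source has mean relevant intensity at most $(e/4+1/16)m<m$, so the prior is regular.

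We now bound $f$ by its tangent at $t^*$, keeping the deficit of pool $T$. With $s=t(G_T)$, this deficit is $b_T(e^{-s}+(s-2)/e)$, which is at least $1/40$ when $s\le1/2$. For $|t|\le T$, we obtain
$$\mathrm{gap}(t)\ge\sum_{j=1}^TW_j\,t(G_j\setminus\{i_j\})+\tfrac1{40}\mathbf 1\{t(G_T)\le\tfrac12\}.\tag{1}$$

**Step 2: One link per round.** Let $\Gamma=\mathbb E\,\mathrm{gap}(t^T)$, averaged also over the hidden sources. Set $\tau_l=A_l/(250M)$ for $l<T$, and $\tau_T=1/2$. Define
$$E_j=\{t^j_{i_l}\le\tau_l/2\text{ for all }l\ge j\},\qquad q_j=\mathbb P(E_j^c),\qquad q_0=0.$$

Fix $j\ge2$. Form a second prior by replacing $\omega_l$ with zero for all $l\ge j-1$, keeping all item counts. This prior depends only on $i_1,\dots,i_{j-1}$. Since $21M^2/A_l\le M/(4e\tau_l)$ for $l<T$, Lemma EC.2 applies with $i_{j-1},\dots,i_{T-1}$ marked.

We obtain an allocation $\widetilde t$, independent of $(i_j,\dots,i_T)$, with
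$$\mathbb P(t^j\ne\widetilde t\,)\le q_{j-1}+o(1).$$
For $j=1$, the same holds with $\widetilde t=t^1$.

Fix $l\ge j$, and draw $i'$ uniformly from $G_l\setminus\{i_l\}$. The pairs $(\widetilde t,i_l)$ and $(\widetilde t,i')$ have the same law. Pass from $t^j$ to $\widetilde t$, exchange $i_l$ with $i'$, and pass back. Using $t^j\le t^T$, Markov's inequality and (1), we get
$$\mathbb P(t^j_{i_l}>\tau_l/2)\le2q_{j-1}+o(1)+\mathbb P(t^j_{i'}>\tau_l/2)\le2q_{j-1}+o(1)+\frac{2\Gamma}{(g-1)W_l\tau_l}.$$

Let $\gamma=\ell_{T-1}(L)/L$. Lemma EC.5 gives $(g-1)W_l\tau_l\gtrsim W_lA_l/L\gtrsim\gamma$ for every $l\le T$. Summing over $l$ and iterating over $j$ yields
$$q_T\lesssim\Gamma/\gamma+o(1).$$

**Step 3: The last round.** On $E_T$, we have $t^T_{i_T}\le1/4$. Then either $t^T(G_T)\le1/2$ or $t^T(G_T\setminus\{i_T\})\ge1/4$. In both cases, (1) gives a gap of at least $W_T/4$.

Since $W_T=W_TA_T/L\gtrsim\gamma$, it follows that $1-q_T\lesssim\Gamma/\gamma$. Adding the bound from Step 2 gives $\Gamma\gtrsim\gamma$. As $\gamma\ge1/\log n$, Lemma EC.1 shows that the average regret is $\Omega(n\gamma)$. Some instance attains this average. ∎

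## EC.3. Proofs from Section 6

### EC.3.1. Upper bound in Theorem 2

Assume $40T\ell(L_{\rm d})\le L_{\rm d}$, since otherwise the trivial bound $n$ suffices. Then $K$ and $Q$ are polylogarithmic.

At most $\rho^{T-j}$ sources are active in round $j$. That round uses at most $10a\rho n/\log n+K(\sqrt n+1)$ draws. The first $T-1$ rounds therefore use at most
$$n_0=20Tan/L_{\rm d}+TK(\sqrt n+1)\le n$$
draws.

With probability $1-o(1/n)$, Proposition 1 holds for all the statistics $\widehat F_a(qb\,e_i)$. Since $v_{i,q}$ is nonincreasing in $q$, we then have
$$|\widehat v_{i,q}-v_{i,q}|\le be^{-a}+2n^{4/5}\qquad\text{for all }i,q.$$
This includes the estimates that the algorithm never computes.

Suppose that a source is discarded in round $j$. The retained sources have $\rho^{T-1-j}Q_j=Q$ estimated blocks, each with an estimate at least that of every later block of the discarded source. Sources active in round $T-1$ have all their blocks estimated. So the selected blocks maximize the total estimate over all sets of $Q$ blocks. By monotonicity and the tie-breaking rule, they form an initial segment of each source.

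Rounding a maximizer of $F$ to whole blocks costs at most $Kb\le n/\log n$. Hence
$$F(\widehat t\,)\ge F^*-n/\log n-2ne^{-a}-4Qn^{4/5}.$$
The last round falls short of $\widehat t$ by at most $n_0+K$ draws. Since $e^{-a}\le1/L_{\rm d}$, Lemma 1 gives regret $O(n\,\ell(L_{\rm d})/L_{\rm d})$. ∎

### EC.3.2. Lower bounds in Theorem 2

By monotonicity in $K$, we may assume $2T\le K\le\log^{T-1}n$. Let $m=n$, $\eta=n^{-1/10}$ and $N=\lceil n/\eta\rceil$.

**Profiles.** We describe a source by a finitely supported nonnegative measure $\kappa$ of mass at most $1/2$, called its *profile*. The source has $N$ private items. Each has intensity $\lambda+\eta$ with probability
$$\frac nN\cdot\frac{\kappa(\{\lambda\})}{\lambda+\eta},$$
and intensity zero with the remaining probability. The function $f$ is separable, and the source's marginal yield at depth $s$ is
$$f_i'(s)=e^{-\eta s}\int e^{-s\lambda}d\kappa(\lambda).\tag{2}$$
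If two profiles differ by a balanced measure, so do the corresponding intensity laws.

**Lemma EC.6.** *Let $1\le A\le M$, $1\le d\le T$ and $0<s_1\le\dots\le s_d$. There are nonnegative measures $\sigma_*,\sigma_1,\dots,\sigma_d$ of mass at most 1, finitely supported in $[0,20M^2/(As_1)]$, such that:*

1. *$\sigma_*(\{0\})=e^{-2TA}$;*
2. *$\sigma_j$ is supported on $[4A/s_j,\infty)$;*
3. *$\sigma_j-\sigma_*$ is balanced and supported on $[0,20M^2/(As_j)]$.*

*Proof.* Use the nodes of Lemma EC.3. Put $c_j=(2e^A)^{d-j}$ and
$$\sigma_*=\delta_0+\sum_{j=1}^dc_j\sum_r|\phi_r(0)|\,\delta_{\mu_r/s_j}.$$
Let $\vartheta_j$ be the restriction of $\sigma_*$ to $[0,4A/s_j)$. Only $\delta_0$ and the terms of index greater than $j$ contribute to it. Hence $\|\vartheta_j\|\le1+e^A\sum_{l>j}c_l\le c_j$. Define
$$\sigma_j=\sigma_*-\vartheta_j+\sum_r\Big(\int\phi_r(s_j\lambda)\,d\vartheta_j(\lambda)\Big)\delta_{\mu_r/s_j}.$$
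Each added coefficient has absolute value at most $c_j|\phi_r(0)|$, so $\sigma_j\ge0$. Property 2 is immediate, and property 3 follows from Lagrange interpolation. All the measures have the same mass, which is at most $(2e^A)^d\le e^{2TA}$. Multiplying them by $e^{-2TA}$ completes the proof. ∎

**Construction.** Fix parameters $A_1,\dots,A_{T-1}\in[1,\ell(\log n)]$. For $1\le u<T$ and $1\le j\le u+1$, set
$$\rho_u=\big\lfloor(K/2T)^{1/u}\big\rfloor,\qquad s_{u,j}=\frac{\rho_u^{\,j-u-1}}{4T^3},\qquad\tau_{u,j}=\frac{s_{u,j}A_u}{250M},\qquad\Delta_u=e^{-2TA_u}.$$
Let $\Delta_0=1$, $W_0=1/8$, $W_{u+1}=W_u\Delta_u/8$ and $B_u=\sum_{v=1}^uW_v$. All these quantities have polylogarithmic inverses, apart from $B_0=0$. In particular, $\eta=o(W_T)$.

Let $\sigma_{u,*}$ and $\sigma_{u,j}$ come from Lemma EC.6 with parameter $A_u$ and scales $s_{u,1},\dots,s_{u,u+1}$. The *base scenario* has the following groups.

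- Group 0 has one source, its *candidate*, with profile zero.
- In group $u$, for $1\le u<T$, a source of *type $j$* has profile $B_u\delta_0+W_u\sigma_{u,j}$. There is one *candidate*, of type $u+1$, and there are $\rho_u^{u+1-j}-1$ sources of each type $j\le u$. The sources are permuted uniformly within the group.
- Group $T$ has one source, with profile $B_T\delta_0$.

This uses at most $2+\sum_{u=1}^{T-1}(2\rho_u^u-1)\le K$ sources. Any others have profile zero.

*Scenario $u$*, for $0\le u<T$, changes only the candidate of group $u$. Its profile becomes $B_u\delta_0+W_u\sigma_{u,*}$, where $\sigma_{0,*}=\delta_0$.

Given the permutations, every scenario is a regular prior with disjoint relevant supports. Let $\Gamma$ be the largest value of $\mathbb E\,\mathrm{gap}(t^T)$ over the scenarios. Let $Y_j(t)$ be the total allocation to groups $j,\dots,T$.

**Step 1: Costs.** In scenario $u$, equation (2) shows that the changed candidate has marginal yield at least $B_u+8W_{u+1}-\eta$ on $[0,1]$. A source in a group $v>u$ has marginal yield at most $B_v+W_v\le B_u+2W_{u+1}$. Moving the allocation of these groups to the candidate gives
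$$\mathrm{gap}(t)\ge W_{u+1}Y_{u+1}(t)\qquad\text{in scenario }u.\tag{3}$$

In the base scenario, consider a source of type $j$ in group $u$. Beyond depth $Ts_{u,j}$, its marginal yield is at most
$$B_u+W_ue^{-4TA_u}\le B_u+W_{u+1}/2\le B_T-W_T/2.$$
These depths sum to at most $1/4$ over all sources. The source of group $T$ has marginal yield at least $B_T-\eta$.

If $Y_T(t)\le1/2$, at least $1/4$ of the budget is therefore unused, spent on zero profiles, or spent beyond these depths. Moving it to group $T$ gives
$$\mathrm{gap}(t)\ge\frac{W_T}{16}\mathbf 1\{Y_T(t)\le\tfrac12\}\qquad\text{in the base scenario}.\tag{4}$$

**Step 2: One level per round.** Probabilities now refer to the base scenario. For $1\le j<T$, let $E_j$ be the event that, for every $u$ with $j\le u<T$, the allocation $t^j$ gives the candidate of group $u$ at most $\tau_{u,j+1}/2$. Put $q_j=\mathbb P(E_j^c)$ and $q_0=0$.

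For $2\le j\le T$, apply Lemma EC.2 to the base scenario and scenario $j-1$, marking the changed candidate with depth $\tau_{j-1,j}$. Its hypothesis holds by Lemma EC.6, because
$$\frac{20M^2}{A_us_{u,j}}+\eta\le\frac{M}{4e\tau_{u,j}}.$$
The two runs choose the same $t^j$ except with probability $q_{j-1}+o(1)$. This also holds for $j=1$, since $t^1$ uses no data. By (3) and $t^j\le t^T$, for every $y>0$,
$$\mathbb E\min\Big\{1,\frac{Y_j(t^j)}y\Big\}\le q_{j-1}+o(1)+\frac{\Gamma}{W_jy}.\tag{5}$$

Next fix $j\le u<T$, and modify the base scenario by giving the candidate of group $u$ type $j$. Let $\widetilde t$ be the allocation after round $j$ in this modified run. Lemma EC.2 with depth $\tau_{u,j}$ gives $\mathbb P(\widetilde t\ne t^j)\le q_{j-1}+o(1)$. The case $j=1$ is again immediate.

Given $\widetilde t$ and the assignment of types in the modified run, the candidate is uniform among the $\rho_u^{u+1-j}$ sources of type $j$ in its group. Put
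$$y_u=\frac{\rho_u^{u+1-j}\tau_{u,j+1}}2=\frac{\rho_uA_u}{2000T^3M}.$$
By Markov's inequality, $\widetilde t$ gives the candidate more than $\tau_{u,j+1}/2$ with probability at most $\mathbb E\min\{1,Y_j(\widetilde t\,)/y_u\}$.

Return to $t^j$ and use (5) with $W_j\ge W_u$. The same event for $t^j$ has probability at most
$$3q_{j-1}+o(1)+\frac{\Gamma}{W_uy_u}.$$
Let $\gamma=\min\{W_T,\ \min_{1\le u<T}W_uy_u\}$. Summing over $u$ and iterating over $j$ gives $q_{T-1}\lesssim\Gamma/\gamma+o(1)$.

**Step 3: The last round.** Inequality (5), with $j=T$ and $y=1/2$, gives $\mathbb P(Y_T(t^T)>1/2)\lesssim\Gamma/\gamma+o(1)$. Inequality (4) gives $\mathbb P(Y_T(t^T)\le1/2)\le16\Gamma/\gamma$. Hence $\Gamma\gtrsim\gamma$. Since $1/\gamma$ is polylogarithmic, Lemma EC.1 yields
$$\mathrm{Reg}^{\rm d}_T(n,K)\gtrsim n\min\Big\{W_T,\ \min_{1\le u<T}\frac{W_u\rho_uA_u}{\log n}\Big\}.\tag{6}$$

**Step 4: Choice of parameters.** We have $\rho_u\gtrsim K^{1/u}\ge K^{1/(T-1)}$. Taking $A_u$ from Lemma EC.5 with $x=L_{\rm d}$ makes every term in the minimum in (6) of order at least $\ell_{T-1}(L_{\rm d})/L_{\rm d}$. This proves the general lower bound. For $K=O(1)$, it matches the upper bound of Theorem 1, which also applies to disjoint supports.

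Now suppose $K\ge(\log\log n)^{(T-1)(T-2)}$. Take $A_u=1$ for $u\le T-2$, and $A_{T-1}=1+(\log L_{\rm d})/(4T)$. Then $W_u\gtrsim1$ for $u<T$, and the terms in (6) are bounded as follows.

- We have $W_T\gtrsim L_{\rm d}^{-1/2}\gtrsim\ell(L_{\rm d})/L_{\rm d}$.
- The term $u=T-1$ is of order $A_{T-1}/L_{\rm d}\gtrsim\ell(L_{\rm d})/L_{\rm d}$.
- For $u\le T-2$, we have $\rho_u\gtrsim K^{1/(T-2)}\ge K^{1/(T-1)}\log\log n$. These terms are therefore also $\gtrsim\ell(L_{\rm d})/L_{\rm d}$.

So (6) matches the upper bound of EC.3.1.

Finally, both bounds in Theorem 2 are $o(n)$ exactly when $L_{\rm d}\to\infty$, that is, when $K=o(\log^{T-1}n)$. This completes the proof of Theorem 2. ∎
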